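# Covering Number Bounds for Regularized Linear Function Classes by Lattice Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2002) bounded the ∞-norm covering numbers of norm-regularized linear function classes independently of the input dimension. His proof, like the shortest later proof known to us, builds a cover by running an iterative algorithm and bounding its number of steps. We give a proof that needs no algorithm. Each weight is assigned an integer vector that minimizes one explicit function. Comparing the minimizer with the origin shows that it is short, and comparing it with its neighbors shows that it determines every prediction to the required accuracy. The proof is self-contained and gives Zhang's theorem for all $2\le p<\infty$, with a smaller constant. It also gives his bounds for entropy regularization.

**Keywords:** Covering Numbers, Linear Function Classes, Regularization, Lattice Rounding

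## 1. Introduction

A linear model predicts the output for an input $\mathbf x$ by the inner product $\mathbf w\cdot\mathbf x$ with a weight vector $\mathbf w$. How much data is needed to learn the weight depends on how many essentially different predictions the admissible weights can make on a sample $\mathbf x_1,\dots,\mathbf x_n$. Covering numbers measure this quantity. Since the inputs often have very many components, one wants bounds that depend on the regularization of $\mathbf w$ and not on the dimension.

The main theorem of Zhang (2002, Theorem 4) is such a bound. It states that if $\|\mathbf x\|_p\le b$ and $\|\mathbf w\|_q\le a$, with $2\le p<\infty$ and $1/p+1/q=1$, then for all $\epsilon>0$,

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le 36(p-1)\frac{a^2b^2}{\epsilon^2}\log_2\big[2\lceil 4ab/\epsilon+2\rceil n+1\big]. \tag{1}$$

Zhang discretizes the range of the predictions, turns approximation into a classification problem in one more dimension, and applies the mistake bound of Grove et al. (2001).

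Several other routes lead to bounds of this kind. For $p=2$, one can use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) or its Gaussian packing proof, as in Li et al. (2026, Lemma 15). One can also combine Maurey's lemma with duality of metric entropy (Attias and Kontorovich, 2021, Appendix A.3). For general $p$, there are results on uniformly smooth spaces by Talagrand (2014, Lemma 16.5.4) and Temlyakov (2020). Their constants are unspecified, and the latter relies on a duality theorem for entropy numbers.

The simplest earlier argument we know that yields all of (1) is that of Dadush et al. (2021, Sections 3.2–3.3), which is stated for Schatten norms. They run mirror descent on the function $\mathbf u\mapsto\max_i|(\mathbf u-\mathbf w)\cdot\mathbf x_i|$, apply its convergence theorem, and count the possible iterates. Sabato et al. (2015) had also obtained covers from a regret bound. Mirror descent already removes the factor 36 and the dependence on $\epsilon$ inside the logarithm, so we do not claim these improvements as new.

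Our contribution is to replace the algorithm and its convergence analysis by a single minimization over $\mathbb Z^n$. Section 2 fixes the notation and counts integer vectors. Section 3 proves (1) and its analogue for entropy regularization, and compares the proof with the earlier ones. Section 4 gives two consequences, and Section 5 concludes.

## 2. Covering Numbers

We write $L(\mathbf w,\mathbf x)=\mathbf w\cdot\mathbf x=\sum_{j=1}^d\mathbf w^j\mathbf x^j$, where superscripts denote components. The dimension $d$ is finite or countably infinite. Each statement below specifies which weights and inputs are admissible, and $a,b>0$ throughout. We use the same covering numbers as Zhang (2002).

**Definition 1** *For a sample $X_1^n=[\mathbf x_1,\dots,\mathbf x_n]$, let $\mathcal N_\infty(L,\epsilon,X_1^n)$ be the least size of a set $V\subset\mathbb R^n$ such that every admissible $\mathbf w$ has some $\mathbf v\in V$ with $\max_i|\mathbf w\cdot\mathbf x_i-\mathbf v^i|\le\epsilon$. Let $\mathcal N_\infty(L,\epsilon,n)$ be the supremum of this number over admissible samples.*

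Our covers are indexed by the integer points of a Euclidean ball. Put

$$G_n(R)=\#\{\mathbf k\in\mathbb Z^n:\|\mathbf k\|_2\le R\},$$

and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. An integer vector with $\|\mathbf k\|_2\le R$ satisfies $\|\mathbf k\|_1\le\|\mathbf k\|_2^2\le R^2$, so it is a sum of $\lfloor R^2\rfloor$ terms from $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Hence

$$G_n(R)\le(2n+1)^{R^2}. \tag{2}$$

## 3. Covering Number Bounds for Linear Function Classes

The following lemma constructs the cover. It is stated for $\epsilon=1$, to which the general case reduces by scaling.

**Lemma 1** *Let $R\ge0$, and let $Q$ be a real function on the span of $\mathbf x_1,\dots,\mathbf x_n$ with $Q(0)=0$. Suppose that for all $\mathbf z$ in this span, all admissible $\mathbf w$ and all $i$,*

$$2\,\mathbf w\cdot\mathbf z\le Q(\mathbf z)+R^2, \tag{3}$$

$$Q(\mathbf z+\mathbf x_i)+Q(\mathbf z-\mathbf x_i)-2Q(\mathbf z)\le2. \tag{4}$$

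*Then $\mathcal N_\infty(L,1,X_1^n)\le G_n(R)$.*

**Proof** For $\mathbf k\in\mathbb Z^n$, let $\mathbf z_{\mathbf k}=\sum_i\mathbf k^i\mathbf x_i$ and $H(\mathbf k)=\|\mathbf k\|_2^2+Q(\mathbf z_{\mathbf k})$. Given an admissible $\mathbf w$, consider

$$F(\mathbf k)=H(\mathbf k)-2\,\mathbf w\cdot\mathbf z_{\mathbf k}.$$

We have $F(0)=0$, and $F(\mathbf k)\ge\|\mathbf k\|_2^2-R^2$ by (3). Thus $F$ attains its minimum over $\mathbb Z^n$ at one of the $G_n(R)$ points $\mathbf k$ with $\|\mathbf k\|_2\le R$. At this point, the inequalities $F(\mathbf k)\le F(\mathbf k\pm\mathbf e_i)$ read

$$H(\mathbf k)-H(\mathbf k-\mathbf e_i)\ \le\ 2\,\mathbf w\cdot\mathbf x_i\ \le\ H(\mathbf k+\mathbf e_i)-H(\mathbf k). \tag{5}$$

The two ends differ by at most 4: the term $\|\mathbf k\|_2^2$ contributes 2, and $Q$ contributes at most 2 by (4). So $\mathbf w\cdot\mathbf x_i$ is within 1 of $\mathbf v_{\mathbf k}^i=[H(\mathbf k+\mathbf e_i)-H(\mathbf k-\mathbf e_i)]/4$. Since $H$ does not depend on $\mathbf w$, the vectors $\mathbf v_{\mathbf k}$ with $\|\mathbf k\|_2\le R$ form a cover. ■

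We shall take $Q(\mathbf z)=\|\mathbf z\|_p^2$. For $p=2$, condition (4) comes from the parallelogram law. For general $p$, it comes from the classical smoothness inequality for the $p$-norm (see Ball et al., 1994), whose standard proof we include.

**Lemma 2** *For $2\le p<\infty$,*

$$\|\mathbf z+\mathbf x\|_p^2+\|\mathbf z-\mathbf x\|_p^2-2\|\mathbf z\|_p^2\le2(p-1)\|\mathbf x\|_p^2.$$

**Proof** By truncation we may assume that $d$ is finite. If $\mathbf z$ is a multiple of $\mathbf x$, the left side equals $2\|\mathbf x\|_p^2$. Otherwise $r(t)=\|\mathbf z+t\mathbf x\|_p$ is positive and twice differentiable. Differentiating $r^p=\sum_j|\mathbf z^j+t\mathbf x^j|^p$ twice, dividing by $p\,r^{p-2}$, and using Hölder's inequality gives

$$rr''+(p-1)(r')^2=(p-1)\,r^{2-p}\sum_j|\mathbf z^j+t\mathbf x^j|^{p-2}(\mathbf x^j)^2\le(p-1)\|\mathbf x\|_p^2.$$

The left side is at least $rr''+(r')^2=(r^2)''/2$. Hence $g(t)=r(t)^2-(p-1)\|\mathbf x\|_p^2\,t^2$ is concave, and the claim is $g(1)+g(-1)\le2g(0)$. ■

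**Theorem 1** *Let $2\le p<\infty$ and $1/p+1/q=1$, and suppose that $\|\mathbf x\|_p\le b$ and $\|\mathbf w\|_q\le a$. For $\epsilon>0$, put $R=\sqrt{p-1}\,ab/\epsilon$. Then $\mathcal N_\infty(L,\epsilon,n)\le G_n(R)$. In particular,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le(p-1)\frac{a^2b^2}{\epsilon^2}\log_2(2n+1),$$

*which implies (1).*

**Proof** Divide the inputs by $b\sqrt{p-1}$ and multiply the weights by $b\sqrt{p-1}/\epsilon$. This divides all predictions by $\epsilon$, so we may assume that $\epsilon=1$, $(p-1)\|\mathbf x_i\|_p^2\le1$ and $\|\mathbf w\|_q\le R$. Take $Q(\mathbf z)=\|\mathbf z\|_p^2$. Then (3) holds because $2\,\mathbf w\cdot\mathbf z\le2R\|\mathbf z\|_p\le\|\mathbf z\|_p^2+R^2$, and (4) holds by Lemma 2. Now apply Lemma 1 and (2). ■

This completes the proof of the main theorem. Definition 1 allows arbitrary centers, but (1) also holds if the centers must come from admissible weights. To see this, cover at radius $\epsilon/2$ and choose one weight for each cube that meets the class. The constant becomes 4, which is still below 36.

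Zhang treats $p=\infty$ through an entropy condition, for which he proves a separate mistake bound. Here it is enough to change $Q$.

**Definition 2** *Let $\mu$ have positive entries $\mu_j$ that sum to 1. Put*

$$\mathrm{entro}_\mu(\mathbf w)=\sum_{j:\,\mathbf w^j\ne0}|\mathbf w^j|\ln\frac{|\mathbf w^j|}{\mu_j\|\mathbf w\|_1}.$$

**Theorem 2** *Suppose that $\|\mathbf x\|_\infty\le b$, $\|\mathbf w\|_1\le a$ and $\mathrm{entro}_\mu(\mathbf w)\le c$, where $c\ge0$ and the entries of $\mathbf w$ may have either sign. For $\epsilon>0$, put $R=b\sqrt{2a(c+a\ln2)}/\epsilon$. Then $\mathcal N_\infty(L,\epsilon,n)\le G_n(R)$. In particular,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le\frac{2b^2(a^2\ln2+ac)}{\epsilon^2}\log_2(2n+1).$$

**Proof** Multiply the inputs and $b$ by $\epsilon/(ab^2)$, and multiply the weights, $a$ and $c$ by $ab^2/\epsilon^2$. This reduces the claim to the case $\epsilon=1$, $ab^2=1$ and $R^2=2(c+a\ln2)$. Take

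$$Q(\mathbf z)=2a\ln S(\mathbf z),\qquad S(\mathbf z)=\sum_j\mu_j\cosh\mathbf z^j\ge1.$$

Condition (3) is clear for $\mathbf w=0$. Otherwise put $\pi_j=|\mathbf w^j|/\|\mathbf w\|_1$. By Jensen's inequality,

$$\mathbf w\cdot\mathbf z-c\le\|\mathbf w\|_1\sum_{j:\,\pi_j>0}\pi_j\ln\frac{\mu_je^{|\mathbf z^j|}}{\pi_j}\le\|\mathbf w\|_1\ln\sum_j\mu_je^{|\mathbf z^j|}\le a\ln(2S(\mathbf z)),$$

which is (3). By the arithmetic-geometric mean inequality and $\cosh b\le e^{b^2/2}$,

$$\sqrt{S(\mathbf z+\mathbf x_i)S(\mathbf z-\mathbf x_i)}\le\frac{S(\mathbf z+\mathbf x_i)+S(\mathbf z-\mathbf x_i)}2=\sum_j\mu_j\cosh\mathbf z^j\cosh\mathbf x_i^j\le e^{b^2/2}S(\mathbf z).$$

Taking logarithms and multiplying by $4a$ gives (4). Now apply Lemma 1 and (2). ■

Theorem 2 contains Theorem 5 and Corollary 4 of Zhang (2002). For finite $d$ and uniform $\mu$, we have $\mathrm{entro}_\mu(\mathbf w)\le\|\mathbf w\|_1\ln d$. Taking $c=a\ln d$ gives his Corollary 5 in the following form.

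**Corollary 1** *If $d<\infty$, $\|\mathbf x\|_\infty\le b$ and $\|\mathbf w\|_1\le a$, then for all $\epsilon>0$,*

$$\log_2\mathcal N_\infty(L,\epsilon,n)\le\frac{2a^2b^2\ln(2d)}{\epsilon^2}\log_2(2n+1).$$

We now compare the proof with its predecessors. Three ingredients are inherited. Counting short integer combinations, as in (2), goes back to Maurey's method and is used by both Zhang (2002) and Dadush et al. (2021). Lemma 2, or the dual statement of strong convexity, underlies the convergence theorems that those papers cite. Finally, $Q(\mathbf z)-2\,\mathbf w\cdot\mathbf z$ is, up to normalization, the usual potential of mistake bound analysis (Grove et al., 2001; Zhang, 2002, Lemma 2).

The iterative proofs need more than these ingredients, even when all the generality of mirror descent is stripped away. They map each combination of inputs to a weight through a gradient, specify an update that corrects a badly predicted example, prove a progress inequality for that update, and sum it along the trajectory to bound the stopping time. Lemma 1 uses instead the two comparisons $F(\mathbf k)\le F(0)$ and $F(\mathbf k)\le F(\mathbf k\pm\mathbf e_i)$. It constructs no approximating weight, and it assumes neither convexity nor differentiability of $Q$.

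Replacing a descent by an extremal choice is a familiar device, and two features make it work here. The penalty $\|\mathbf k\|_2^2$ bounds the coefficients, so there are no steps to count. The use of both neighbors traps each prediction in the interval (5), so there is no need for a gradient. We have not seen this argument in the literature.

For $p=2$ the proof has a direct geometric meaning. After scaling,

$$F(\mathbf k)+\|\mathbf w\|_2^2=\Big\|\sum_i\mathbf k^i(\mathbf x_i,\mathbf e_i)-(\mathbf w,0)\Big\|_2^2.$$

Thus we round $(\mathbf w,0)$ to a nearest point of the lattice generated by the vectors $(\mathbf x_i,\mathbf e_i)$. Inequality (5) is then the classical fact that a Voronoi cell lies between the bisecting hyperplanes for two opposite neighbors. Giving each example its own extra coordinate is a device used by Freund and Schapire (1999) for the perceptron on inseparable data. Over real $\mathbf k$, the function $F$ is the dual objective of ridge regression (Saunders et al., 1998).

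## 4. Some Consequences of the Lattice Bound

The margin bounds in Section 4 of Zhang (2002) use online learning only through his covering number bounds, so Theorems 1 and 2 can be substituted there. Keeping the count $G_n(R)$ in place of the estimate (2) also gives two refinements. The first improves the logarithm when $R^2$ is comparable to $n$, as in Temlyakov (2020) and Dadush et al. (2021).

**Corollary 2** *Under the assumptions of Theorem 1 or Theorem 2, with the corresponding $R$,*

$$\ln\mathcal N_\infty(L,\epsilon,n)\le R^2\big[1+\ln(1+2n/R^2)\big].$$

**Proof** Let $s=(1+2n/R^2)^{-1}$. Then $\sum_{m\in\mathbb Z}s^{m^2}\le1+2s/(1-s)=1+R^2/n$. Therefore

$$G_n(R)\le s^{-R^2}\sum_{\mathbf k\in\mathbb Z^n}s^{\|\mathbf k\|_2^2}\le s^{-R^2}(1+R^2/n)^n\le(e/s)^{R^2}.$$

Taking logarithms gives the claim. ■

The second shows that for $p=2$ and $d\ge n$, the lattice bound is optimal up to a factor of 2 in the radius. Related sharp-order estimates are given by Alon and Klartag (2016, Section 6.1).

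**Corollary 3** *Suppose that $d\ge n$, $\|\mathbf x\|_2\le b$ and $\|\mathbf w\|_2\le a$. Then for all $\epsilon>0$ and $0<r<ab/(2\epsilon)$,*

$$G_n(r)\le\mathcal N_\infty(L,\epsilon,n)\le G_n(ab/\epsilon).$$

**Proof** The upper bound is Theorem 1. For the lower bound, work in the first $n$ coordinates. Take $\mathbf x_i=b\,\mathbf e_i$ and the weights $(a/r)\mathbf k$ with $\mathbf k\in\mathbb Z^n$ and $\|\mathbf k\|_2\le r$. The predictions of any two of these weights differ by at least $ab/r>2\epsilon$ on some input, so no center covers both. ■

## 5. Discussion

All the ∞-norm covering number bounds of Zhang (2002) follow from one rounding lemma. The regularizer enters through two inequalities with separate roles. Condition (3) limits the length of the integer vector, and hence the size of the cover. Condition (4) limits the width of the interval (5), and hence the radius of the cover. Any other regularizer can be treated by finding a function $Q$ with these two properties.

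The iterative proofs keep one advantage: they find a center for a given weight efficiently, whereas exact minimization of $F$ is a closest vector problem already for $p=2$. A covering number bound needs only the existence of the minimizer.
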